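# One Sampling Order for All Budgets in Optimal Computing Budget Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

In simulation-based ranking and selection (R&S), the best division of a budget among system designs depends on the size of that budget. We ask whether the budget must therefore be known in advance, or whether one sampling order can serve all budgets. We answer this for normal designs with given means and variances. Optimal sample sizes can decrease as the budget grows, so a single order cannot always be exactly optimal. Nevertheless, every instance has an order whose exact probability of false selection is within an absolute constant factor of the static optimum at every budget. The factor can be brought arbitrarily close to one when the logarithm of the inverse error probability is large compared with the ratio of the largest to the smallest standard deviation, and this condition is sharp in order. Both guarantees are uniform in the number of designs and in their means. For the Bonferroni objective used in optimal computing budget allocation (OCBA), no constant factor is possible.

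## 1. Introduction

Designs of a discrete-event system are often compared by simulation. In fixed-budget R&S, a limited number of replications is divided among $k$ designs, and the design with the smallest sample mean is selected. An allocation is judged by its probability of correct selection (PCS), or equivalently by its probability of false selection (PFS).

Classical OCBA prescribes proportions that do not depend on the budget. Cao et al. (2023) derive proportions that do, and implement them in two ways. Final-budget anchorage allocation (FAA) aims at the allocation for the final budget. Dynamic anchorage allocation (DAA) aims at the allocation for the budget consumed so far, in the hope of being nearly optimal at all budgets together. The two perform almost identically in their experiments.

This raises a question about the allocation problem itself: **can the goal of DAA be attained?** A replication cannot be taken back. A procedure can therefore pass through good allocations for all budgets only if those allocations are nested. There is a reason to doubt that they are. The best design takes part in every comparison, so its samples substitute for those of the other designs. When a hard comparison calls for more samples of the best design, samples already spent on an easier comparison may become redundant.

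In this paper, we determine what it costs not to know the budget. Let $R$ be the ratio of the largest to the smallest standard deviation, and let $\alpha$ be the optimal PFS. The main contributions are as follows.

1. We characterize when the sample sizes that optimize the Bonferroni bound are increasing in the budget. With a common variance, they increase as soon as the optimized lower bound on PCS reaches $0.74$ (Theorem 1).
2. We show that one order attains PFS $(1+o(1))\alpha$ whenever $\log(1/\alpha)/R\to\infty$, uniformly in $k$ and the means (Theorem 2). This can fail when $\log(1/\alpha)$ is of order $R$ (Proposition 2).
3. For every instance, we construct one order whose PFS is within an absolute constant factor of the optimum at all budgets (Theorem 3). No such guarantee is possible for the Bonferroni objective (Proposition 1) or with fixed proportions (Proposition 3).

The main step behind the third contribution is to show that a suitably truncated Bonferroni problem has exactly nested solutions on every instance.

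## 2. Related literature

One stream of work derives fixed proportions from a large-budget limit (Chen et al., 2000; Glynn and Juneja, 2004). These allocations are automatically nested. Their guarantees concern the exponential rate of the PFS on a fixed instance.

A second stream treats a given finite budget. Bechhofer et al. (1991) study optimal single-stage allocations under unequal variances. Peng et al. (2015) show that additional samples can lower the PCS at low confidence. Cao et al. (2023) prove that the Bonferroni problem is convex at every budget and approximate its solution. Shi et al. (2024) obtain budget-dependent rules from a series expansion of the PCS. To our knowledge, these works neither examine nesting across budgets nor bound the PFS relative to its optimum uniformly over instances.

Nesting is a familiar issue elsewhere. Its failure is the Alabama paradox of apportionment (Balinski and Young, 1982). For separable convex objectives, marginal analysis gives nested optima (Fox, 1966), but the best design makes our objective nonseparable. Mettu and Plaxton (2003) seek one ordering that is approximately optimal at every size in facility location. In best-arm identification, an unknown horizon is commonly handled by doubling (Zhao et al., 2023). Doubling loses a constant factor in the budget, and hence in the exponent of the error bound. Our loss is a constant factor in the error probability itself.

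Our truncation conditions on a shared Gaussian coordinate before applying the union bound. This idea is the tangential bound of coding theory (Berlekamp, 1980).

Section 3 formulates the problem, and Section 4 gives the positive results. Section 5 gives examples that mark their limits. Section 6 concludes. Proofs are in the appendices.

## 3. Problem formulation

We use the following notation.

| Symbol | Meaning |
|---|---|
| $b$, $\mathcal K'$ | The unique best design and the set of the other $k-1$ designs |
| $\mu_i$, $\sigma_i^2$ | Mean and positive variance of design $i$ |
| $\delta_i$, $\underline\delta$ | The gap $\mu_i-\mu_b>0$ and its minimum over $\mathcal K'$ |
| $R$ | $\max_i\sigma_i/\min_i\sigma_i$, taken over all designs |
| $I_i$, $J$, $H$ | $\sigma_i^2/\delta_i^2$, $\ \sigma_b^2/\underline\delta^2$, and $J+\sum_{i\in\mathcal K'}I_i$ |
| $N$, $\lvert N\rvert$ | A vector of positive sample sizes and its sum |
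| $\phi$, $\Phi$, $Q$ | Standard normal density, distribution function and upper tail |

Observations are independent and normal. As in the derivation of OCBA rules, allocations are deterministic functions of the true parameters, and sample sizes are real numbers. Integer sizes are treated in Section 4.3.

Write the sample mean of the best design as $\mu_b+s\tau$, where $s=\sigma_b/\sqrt{N_b}$ and $\tau$ is standard normal. For $i\in\mathcal K'$, put

$$
a_i=\frac{\delta_i\sqrt{N_i}}{\sigma_i},\quad \gamma_i=\frac{s\sqrt{N_i}}{\sigma_i},\quad g_i=\sqrt{1+\gamma_i^2},\quad d_i=\frac{a_i}{g_i},\quad \zeta_i(\tau)=a_i-\gamma_i\tau .
$$

Design $i$ beats the best design with probability $Q(\zeta_i(\tau))$ given $\tau$, and with probability $Q(d_i)$ overall. The PFS and its Bonferroni bound are

$$
F(N)=\int_{-\infty}^{\infty}\phi(\tau)\Big[1-\prod_{i\in\mathcal K'}\Phi(\zeta_i(\tau))\Big]d\tau,\qquad B(N)=\sum_{i\in\mathcal K'}Q(d_i).
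$$

The two problems of Cao et al. (2023) are

$$
\text{Problem }\mathcal P:\ F^*(T)=\inf_{|N|=T}F(N),\qquad\quad \text{Problem }\mathcal P1:\ B^*(T)=\min_{|N|=T}B(N).
$$

A **schedule** is a family $N(T)$, $T>0$, with $|N(T)|=T$ and every coordinate nondecreasing in $T$. It describes a sampling order that can be stopped at any time. The ratio $F(N(T))/F^*(T)$ measures what the schedule loses by not knowing $T$.

## 4. Budget allocation strategy

Section 4.1 examines when the solutions of Problem $\mathcal P1$ form a schedule. Section 4.2 constructs a schedule for arbitrary instances. Section 4.3 converts it into a sequence of replications.

### 4.1. Nesting of the Bonferroni allocation

Let $\rho_i=\gamma_i^2/g_i^2$ be the best design's share of the variance in comparison $i$. Put $c_i=4+(d_i^2-3)(1-\rho_i)>1$. Let $\bar d^2$ be the average of the $d_i^2$ with weights proportional to $N_i^2/(\sigma_i^2c_i)$.

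**Lemma 1.** *Problem $\mathcal P1$ has a unique solution $N^B(T)$, which is smooth in $T$. Along it, $dN_b/dT>0$ and*

$$
\frac{d\log N_i}{d\log N_b}=\frac{1+\bar d^2-\rho_i(d_i^2-3)}{c_i},\qquad i\in\mathcal K'. \tag{1}
$$

*Proof:* See Appendix B.1.

**Remark 1.** The numerator can be negative with three designs and a common variance. Take $N_1=N_2=N_b/\sqrt2$, and choose the gaps so that $d_2=4$, $d_1<1$ and $d_1\phi(d_1)=4\phi(4)$. The optimality conditions (B1) hold. Here $1+\bar d^2\approx3.59$ and $\rho_2(d_2^2-3)\approx5.38$, so a larger budget gives design 2 fewer samples.

Such decreases stop once the confidence is high enough relative to $R$.

**Theorem 1.** *Every coordinate of $N^B(T)$ is strictly increasing on the range of budgets where $B^*(T)\le Q(\sqrt{0.77R})$. With a common variance, $B^*(T)\le0.26$ suffices.*

*Proof:* See Appendix C.1.

Define $T_R$ by $B^*(T_R)=Q(\sqrt{0.77R})$. The *Bonferroni schedule* equals $N^B(T)$ for $T\ge T_R$ and $(T/T_R)N^B(T_R)$ for smaller $T$. The next theorem compares it with the optimum of the exact problem.

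**Theorem 2.** *For every $\varepsilon>0$ there is a constant $C_\varepsilon$, independent of $k$, the means and the variances, such that the Bonferroni schedule satisfies*

$$
F(N(T))\le B^*(T)\le(1+\varepsilon)F^*(T)
$$

*at every budget with $\log(1/F^*(T))\ge C_\varepsilon R$.*

*Proof:* See Appendix C.2.

### 4.2. A schedule for arbitrary instances

The Bonferroni bound counts one bad sample mean of the best design once for each competitor that overtakes it. We remove the worst of this overcounting by truncating at $\tau=z$. Put

$$
\Lambda(\tau)=\sum_{i\in\mathcal K'}Q(\zeta_i(\tau)),\qquad U_z(N)=\int_0^z\phi(\tau)\Lambda(\tau)\,d\tau .
$$

**Lemma 2.** *Let $z\ge1$. Every allocation satisfies $F(N)\le Q(z)+\frac52U_z(N)$ and $Q(\zeta_i(z))\le F(N)/Q(z)$. If $F(N)\le Q(z)$, then $\int_{-\infty}^z\phi\Lambda\le F(N)$.*

*Proof:* See Appendix B.2.

Set $\kappa=5000H$. For $z\ge1$, consider

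$$
\text{Problem }\mathcal P2:\quad\min_{N\in\mathcal D_z}\ L_z(N)=|N|+\frac{\kappa\,U_z(N)}{Q(z)},\qquad \mathcal D_z=\{N:\zeta_i(z)\ge1\text{ for all }i\in\mathcal K'\}.
$$

**Lemma 3.** *Problem $\mathcal P2$ is convex in the variables $s$ and $\log N_i$, $i\in\mathcal K'$. It has a unique solution $N^\circ(z)$, at which*

$$
\tau^2+\zeta_i(\tau)^2\ge z^2+4\qquad\text{for all }\tau\in[0,z],\ i\in\mathcal K'. \tag{2}
$$

*In particular, the solution is interior to $\mathcal D_z$.*

*Proof:* See Appendix B.3.

The margin in (2) yields the central property of the construction.

**Lemma 4.** *Every coordinate of $N^\circ(z)$ is continuous and strictly increasing in $z\ge1$.*

*Proof:* See Appendix B.4.

The proof shows that $zs$, the largest error of the best design that the allocation guards against, never decreases. Additional samples of the best design therefore never relax what is required of its competitors.

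**Lemma 5.** *For $z\ge1$, every $N\ge N^\circ(z)$ satisfies $F(N)\le1.01\,Q(z)$. Every $N$ with $|N|\le|N^\circ(z)|$ satisfies $F(N)\ge Q(z)/15500$.*

*Proof:* See Appendix B.5.

Let $T_1=|N^\circ(1)|$. Since $N_b\ge z^2J$ on $\mathcal D_z$, the total $|N^\circ(z)|$ tends to infinity. For $T\ge T_1$, let $N(T)=N^\circ(z)$, where $z$ solves $|N^\circ(z)|=T$. For $T<T_1$, let $N(T)=(T/T_1)N^\circ(1)$. By Lemma 4 this is a schedule, which we call the *truncated schedule*.

**Theorem 3.** *For every number of designs, all means and all variances, the truncated schedule satisfies*

$$
F(N(T))\le10^5\,F^*(T)\qquad\text{for every }T>0 .
$$

*Moreover, if $F^*(T)=Q(x)$ with $x>0$, then its PFS at budget $(1+24/x^2)T$ is at most $F^*(T)$.*

*Proof:* See Appendix C.3.

**Remark 2.** At error level $\alpha$, the relative extra budget is thus $O(1/\log(1/\alpha))$, uniformly over all instances. We have not optimized the constants, and the first inequality is informative only when $F^*(T)<10^{-5}$. Its content is that the loss is bounded independently of the instance.

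### 4.3. Budget allocation algorithm

For the truncated schedule, let $t_i(n)$ be the budget at which $N_i$ reaches $n$. The following priority rule is modeled on the divisor methods of apportionment.

**Algorithm 1.**

1. Simulate each design once and set all counts $n_i=1$.
2. Simulate a design with the smallest $t_i(n_i)$ and increase its count.
3. Repeat Step 2 until interrupted, then select the smallest sample mean.

After $t>k$ replications, the counts dominate $N(t-k)$. Otherwise every priority used so far was below $t-k$, so $n_i-1<N_i(t-k)$ for all $i$, and summing gives a contradiction. Lemma 5 applies to dominating allocations, so the proof of Theorem 3 gives $F(n)\le10^5F^*(t-k)$. Integrality therefore costs at most $k$ replications.

## 5. Analytical examples

The first example shows that the analogue of Theorem 3 for Problem $\mathcal P1$ is false.

**Proposition 1.** *For all large $k$, there is an instance with two budgets, both having $B^*(T)\le k^{-0.009}$, such that every schedule has $B(N(T))\ge k^{0.001}B^*(T)$ at one of them.*

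*Proof:* See Appendix D.1.

The second shows that the factor in Theorem 3 cannot tend to one uniformly at high confidence. It also shows that the dependence on $R$ in Theorems 1 and 2 has the right order.

**Proposition 2.** *There are $c>0$ and three-design instances with $R\to\infty$ that have the following property. Each has two budgets with $\log(1/F^*(T))\ge cR$, and every schedule has $F(N(T))\ge(1+c)F^*(T)$ at one of them. The same statement holds with $B$ in place of $F$.*

*Proof:* See Appendix D.2.

The third shows that the proportions must change along a good schedule.

**Proposition 3.** *For each $k\ge3$, there is an instance with a common variance on which every fixed vector $w$ of proportions satisfies $\liminf_{T\to\infty}F(Tw)/F^*(T)\ge(k-1)/3$.*

*Proof:* See Appendix D.3.

## 6. Conclusion

Allocation proportions need to adapt to the budget already spent. Advance knowledge of the final budget, however, improves the exact PFS by at most a constant factor. The improvement vanishes when $\log(1/\alpha)$ is large compared with $R$. These results support the aim behind DAA.

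Two questions remain. One is the best constant in Theorem 3, which Proposition 2 shows to exceed one. The other concerns estimated parameters. Our guarantees are for allocations computed from the true parameters, and tracking estimated targets can behave quite differently (Wu and Zhou, 2018; Li and Wan, 2026).

## Appendix A. Gaussian preliminaries

Integrating the Mills bounds $x<\phi(x)/Q(x)<x+1/x$ gives, for $0<x\le y$,

$$
e^{(y^2-x^2)/2}\le\frac{Q(x)}{Q(y)}\le e^{(1+x^{-2})(y^2-x^2)/2}. \tag{A1}
$$

We drop the index $i$ when one competitor is considered. Put $\tau_0=a\gamma/g^2$ and $u=g(\tau-\tau_0)$, and let $\omega$ be the value of $u$ at $\tau=z$. Then

$$
\tau^2+\zeta(\tau)^2=d^2+u^2,\qquad\zeta(\tau_0)=\frac a{g^2},\qquad\omega=\frac{z-\gamma\zeta(z)}g, \tag{A2}
$$

$$
\frac{\partial\zeta}{\partial\log N_i}=\frac\zeta2,\qquad\frac{\partial\zeta}{\partial\log N_b}=\frac{\gamma\tau}2. \tag{A3}
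$$

If $\tau$ has density proportional to $\phi(\tau)\phi(\zeta(\tau))$ on an interval, then $u$ is a truncated standard normal variable.

**Lemma 6.** *Let $u$ be standard normal conditioned on $[l,\omega]$, where $l<\min(0,\omega)$. Put $\bar u=\mathbb Eu$, $\bar w=\omega-\bar u$ and $\chi=-\operatorname{Cov}(u,u^2)$.*

*(a) $\bar w\le\max(\omega,0)+1$.*

*(b) If $l+\omega\ge0$, then $\chi\le0$.*

*(c) If $l+\omega<0$, then $(l+\omega)/2\le\bar u\le0$ and $\chi\bar w\le3/2$.*

*Proof.* (a) As $l\downarrow-\infty$, $\bar w$ increases to $\omega+\phi(\omega)/\Phi(\omega)$. This function is increasing in $\omega$ and is at most $\omega+1$ for $\omega\ge0$.

(b) The conditional mean of $u$ given $|u|$ is $|u|\mathbf 1\{|u|>|l|\}$. It is nondecreasing in $|u|$, so $\operatorname{Cov}(u,u^2)\ge0$.

(c) Let $p$ be the density of $u$. Integration by parts gives $\bar u=p(l)-p(\omega)\le0$ and

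$$
\chi=p(\omega)(1+\omega\bar w)-p(l)\big(1+|l|(\bar u-l)\big).
$$

Reflection about the negative midpoint of the interval shows that $\bar u\ge(l+\omega)/2$.

If $\omega\le0$, then $\chi\le p(\omega)$. The variable $\omega-u$ is log-concave, so its hazard rate increases from $p(\omega)$. Hence $\bar w\le1/p(\omega)$ and $\chi\bar w\le1$.

If $\omega>0$, then $|l|\ge\omega$ and $\bar u-l\ge\bar w$, so $\chi\le|\bar u|(1+\omega\bar w)$. Also $|\bar u|\le m:=\phi(\omega)/\Phi(\omega)$. Therefore

$$
\chi\bar w\le m\big[\omega+\omega^3+m(1+2\omega^2)+\omega m^2\big].
$$

The function $r=1/m$ satisfies $r'=1+\omega r$ and $r(0)>5/4$. Its power series gives

$$
r\ge\tfrac54+\omega+\tfrac58\omega^2+\tfrac13\omega^3+\tfrac5{32}\omega^4 .
$$

The arithmetic–geometric mean inequality gives

$$
\omega+\tfrac13\omega^3\ge\omega^2,\qquad\tfrac14+\tfrac5{32}\omega^4\ge\tfrac38\omega^2,\qquad\tfrac58\omega^2+\tfrac5{32}\omega^4\ge\tfrac58\omega^3 .
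$$

Thus $r\ge1+2\omega^2$ and $r\ge\frac54+\omega+\frac23\omega^3$. Since also $\omega m^2\le\omega/(1+\omega)^2\le\frac14$, we obtain $\chi\bar w\le(\omega+\omega^3+\frac54)/r\le\frac32$. ∎

## Appendix B. Proof of Lemmas

### B.1. Proof of Lemma 1

Convexity of $B$ is Lemma 1 of Cao et al. (2023). Its Hessian is in fact positive definite. Indeed, $Q(\sqrt x)$ has negative first and positive second derivative. The function $d_i^2$ is concave in $(N_i,N_b)$, and its Hessian degenerates only in the radial direction, along which it increases.

The minimum is interior. At $N_b=0$ the function $B$ takes its largest value, and for $N_b>0$ its derivative in $N_i$ tends to $-\infty$ as $N_i\to0$. The optimality conditions are

$$
\frac{d_i^3\phi(d_i)\sigma_i^2}{2\delta_i^2N_i^2}=\lambda,\qquad\frac{N_b^2}{\sigma_b^2}=\sum_{i\in\mathcal K'}\frac{N_i^2}{\sigma_i^2}. \tag{B1}
$$

Positive definiteness gives uniqueness, smoothness and $\ell:=-d\log\lambda/dT>0$.

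Put $n_i=d\log N_i/dT$. Then $d\log d_i^2/dT=(1-\rho_i)n_i+\rho_in_b$, and differentiating (B1) gives

$$
c_i(n_i-n_b)=2\ell-(1+d_i^2)n_b,\qquad\sum_{i\in\mathcal K'}\frac{N_i^2}{\sigma_i^2}(n_i-n_b)=0 .
$$

Hence $2\ell=(1+\bar d^2)n_b$. This proves $n_b>0$, and substitution gives (1). ∎

### B.2. Proof of Lemma 2

The conditional union bound gives $F\le Q(z)+\int_{-\infty}^z\phi\Lambda$. Since $\Lambda$ is increasing,

$$
\int_{-\infty}^0\phi\Lambda\le\frac{\Lambda(0)}2\le\frac{U_z}{2\Phi(1)-1}\le\frac32U_z .
$$

Next, $G(\tau)=1-\prod_i\Phi(\zeta_i(\tau))$ is increasing. Thus $F\ge G(z)Q(z)+\int_{-\infty}^z\phi G$, which gives $Q(\zeta_i(z))\le G(z)\le F/Q(z)$. Finally, $\Lambda\le-\log(1-G)\le G/(1-G)$. If $F\le Q(z)$, it follows that

$$
\int_{-\infty}^z\phi\Lambda\le\frac{F-G(z)Q(z)}{1-G(z)}\le F.\qquad∎
$$

### B.3. Proof of Lemma 3

The function $\log\zeta_i(\tau)=\frac12\log N_i+\log(\delta_i-s\tau)-\log\sigma_i$ is concave in $(\log N_i,s)$. The function $Q(e^x)$ is convex and decreasing for $x\ge0$. Hence $\mathcal D_z$ and $U_z$ are convex in these variables, and $|N|$ is strictly convex. Sublevel sets are compact because $N_i\ge I_i$ and $N_b\ge z^2J$. A unique solution therefore exists.

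Put $\eta=\kappa/Q(z)$. Increasing any sample size preserves feasibility. By (A3), the solution satisfies

$$
\eta\int_0^z\zeta_i\,\phi(\tau)\phi(\zeta_i)\,d\tau\le2N_i,\qquad\sum_{i\in\mathcal K'}M_i\le2N_b, \tag{B2}
$$

where $M_i=\eta\int_0^z\gamma_i\tau\,\phi(\tau)\phi(\zeta_i)\,d\tau$.

Fix $i$ and put $f(\tau)=\zeta(\tau)+\gamma^3\tau$. Since $N_i=I_ia^2$ and $\gamma^2N_b\le Ja^2$, we obtain

$$
\eta\int_0^zf(\tau)\phi(\tau)\phi(\zeta)\,d\tau\le2Ha^2. \tag{B3}
$$

Suppose (2) fails. By (A2) it fails at $\tau_*=\min(\tau_0,z)$. We claim that $zf(\tau_*)\ge ga^2/9$.

- If $\tau_0\le z$, then $a^2/g^2<z^2+4\le5z^2$ and $f(\tau_0)=a(1+\gamma^4)/g^2\ge ag^2/2$. Thus $zf(\tau_0)\ge ga^2/(2\sqrt5)$.
- If $\tau_0>z$, write $\zeta(z)=\lambda z$. Then $\lambda<2$ and $\lambda\gamma>1$, so $g\le\lambda+\gamma$. Hölder's inequality gives
$$ga^2\le z^2(\lambda+\gamma)^3\le z^2(\lambda+1)^2(\lambda+\gamma^3)\le9zf(z).$$

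Take an interval of length $1/(4g)$ that starts at $\tau_*$ and runs toward the farther endpoint of $[0,z]$. Since $f$ is affine and nonnegative on $[0,z]$, we have $f\ge f(\tau_*)/2$ on this interval.

On the same interval, $\tau^2+\zeta^2-z^2\le(9/4)^2$. In the first case this follows from (A2). In the second it follows from $\tau\le z$ and $\zeta\le2+\frac14$.

Since $\eta\ge\kappa z/\phi(z)$, the left side of (B3) is at least

$$
\kappa z\,\phi(9/4)\frac{f(\tau_*)}{8g}\ge\frac{5000\,\phi(9/4)}{72}Ha^2>2.2Ha^2 .
$$

This contradiction proves (2). Taking $\tau=z$ gives $\zeta_i(z)\ge2$. ∎

### B.4. Proof of Lemma 4

The solution is interior, so (B2) holds with equality. Put $y=zs$.

For each $i$, let $\nu$ be the law on $[0,z]$ with density proportional to $\phi(\tau)\phi(\zeta)$. Bars denote $\nu$-means. Let $\pi$ and $\pi'$ be the laws proportional to $\zeta\,d\nu$ and $\tau\,d\nu$. The laws $\pi,\nu,\pi'$ are stochastically increasing in this order. Put

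$$
v=z^2-\tau^2,\qquad q=\zeta^2-1,\qquad D=q-v .
$$

Both $v$ and $q$ are nonnegative and decreasing on $[0,z]$. By (2), $D\ge3$.

**Step 1: linearized optimality conditions.** Write

$$
\xi_i=\frac{d\log a_i}{d\log z},\qquad\theta=\frac{d\log y}{d\log z},\qquad\ell=\frac{d\log(\eta z)}{d\log z}\in(z^2+1,\,z^2+2).
$$

Substitute $\tau=zt$ in (B2). At fixed $t$, the derivatives of $\tau$, $\gamma\tau$ and $\zeta$ with respect to $\log z$ are $\tau$, $(\xi+\theta)\gamma\tau$ and $\xi\zeta-\theta\gamma\tau$. The first equation in (B2) gives

$$
\xi\,(2+\mathbb E_\pi q)=\ell-\mathbb E_\pi\tau^2+\theta\gamma\,\mathbb E_\pi[\tau q/\zeta]. \tag{B4}
$$

Since $N_b=\sigma_b^2z^2/y^2$, we also have

$$
\frac{d\log(M_i/N_b)}{d\log z}=\ell-2-\mathbb E_{\pi'}\tau^2-\xi\,\mathbb E_{\pi'}q+\theta\big(3+\gamma\mathbb E_{\pi'}[\tau\zeta]\big).
$$

After eliminating $\xi$, the second equation in (B2) becomes

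$$
\sum_{i\in\mathcal K'}M_i(A_i+\theta S_i)=0, \tag{B5}
$$

where

$$
A=\ell-2-\mathbb E_{\pi'}\tau^2-\frac{(\ell-\mathbb E_\pi\tau^2)\,\mathbb E_{\pi'}q}{2+\mathbb E_\pi q},\qquad
S=3+\gamma\mathbb E_{\pi'}[\tau\zeta]-\frac{\gamma\,\mathbb E_\pi[\tau q/\zeta]\,\mathbb E_{\pi'}q}{2+\mathbb E_\pi q}.
$$

**Step 2: $S\ge3$.** By the Cauchy–Schwarz inequality, the term subtracted in $S$ is at most

$$
\frac{\gamma\,(\mathbb E_\nu[\tau\zeta^2])^2}{\bar\tau\,\mathbb E_\nu\zeta^3}\le\frac{\gamma\,\mathbb E_\nu[\tau^2\zeta]}{\bar\tau}=\gamma\,\mathbb E_{\pi'}[\tau\zeta].
$$

The system (B4)–(B5) is therefore nonsingular. The implicit function theorem gives a smooth curve of interior stationary points. By convexity these are the solutions $N^\circ(z)$, which justifies the differentiation.

**Step 3: $A\le0$.** The coefficient of $\ell$ in $A$ is positive because $\mathbb E_{\pi'}q\le\mathbb E_\pi q$. Replace $\ell$ by $z^2+2$ and use $q=v+D$. This gives

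$$
(2+\mathbb E_\pi q)A\le\mathbb E_{\pi'}v\;\mathbb E_\pi D-(2+\mathbb E_\pi v)\,\mathbb E_{\pi'}D\le\Xi\,\mathbb E_{\pi'}v-6,
$$

where $\Xi=\mathbb E_\pi D-\mathbb E_{\pi'}D$. The last inequality uses $\mathbb E_\pi v\ge\mathbb E_{\pi'}v$ and $D\ge3$.

By (A2), $D$ differs from $u^2$ by a constant. In the notation of Lemma 6, with $l=-g\tau_0$,

$$
\Xi=\frac{\operatorname{Cov}_\nu(u^2,\zeta)}{\bar\zeta}-\frac{\operatorname{Cov}_\nu(u^2,\tau)}{\bar\tau}=\frac{\chi\,a}{g\,\bar\zeta\,\bar\tau}.
$$

If $\chi\le0$, then $A\le0$. Otherwise Lemma 6(c) applies and gives $z/2\le\bar\tau\le\tau_0$. Hence $\bar\zeta\ge a/g^2$ and $\Xi\le2g\chi/z$. Also,

$$
\mathbb E_{\pi'}v\le\mathbb E_\nu v\le2z(z-\bar\tau)=2z\bar w/g .
$$

Therefore $\Xi\,\mathbb E_{\pi'}v\le4\chi\bar w\le6$, and again $A\le0$.

**Step 4: monotonicity.** Equation (B5) now gives $\theta\ge0$, and (B4) gives $\xi_i>0$. Thus $y$ is nondecreasing, and $N_i$ is strictly increasing for every $i\in\mathcal K'$.

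For the best design, (B2) gives

$$
N_b=\sum_{i\in\mathcal K'}N_i\frac{\bar x_i}{\delta_i-\bar x_i}. \tag{B6}
$$

Here $\bar x_i=s\bar\tau_i$ is the mean of the density on $[0,y]$ proportional to

$$
\exp\{-N_bx^2/(2\sigma_b^2)-N_i(\delta_i-x)^2/(2\sigma_i^2)\}.
$$

Since $y<\delta_i$, raising $y$, raising $N_i$ or lowering $N_b$ increases this law in likelihood-ratio order. If $N_b(z')\le N_b(z)$ for some $z'>z$, the right side of (B6) would be strictly larger at $z'$ than at $z$. This is a contradiction. ∎

### B.5. Proof of Lemma 5

Write $N^\circ=N^\circ(z)$. Let $\phi_s$ be the centered normal density with standard deviation $s$. Then

$$
U_z(N)=\int_0^{zs}\phi_s(x)\sum_{i\in\mathcal K'}Q\Big(\frac{\sqrt{N_i}(\delta_i-x)}{\sigma_i}\Big)dx, \tag{B7}
$$

and $zs<\underline\delta$ on $\mathcal D_z$.

**Upper bound.** Add $8J$ to $N_b^\circ$ and $8I_i$ to each $N_i^\circ$, $i\in\mathcal K'$. The range of integration in (B7) shrinks. Put $t=x/\underline\delta$. Since $N_b^\circ\ge J$, the density is multiplied by at most $3e^{-4t^2}$. By (A1), each tail is multiplied by at most $e^{-4(1-t)^2}$.

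Thus $U_z$ is multiplied by at most $3e^{-2}<\frac12$, at a cost of $8H$. Optimality forces $U_z(N^\circ)\le16HQ(z)/\kappa$. By (A3), $U_z$ is nonincreasing in every sample size on $\mathcal D_z$. Lemma 2 then gives $F(N)\le1.008\,Q(z)$ for every $N\ge N^\circ$.

**Lower bound.** Suppose $|N|\le|N^\circ|$ and $F(N)<Q(z)/15500$. Put $z_1=\sqrt{z^2+1}$. By (A1), $Q(z)\le eQ(z_1)$, so $F(N)<Q(\sqrt5)Q(z_1)$. Lemma 2 gives

$$
\zeta_i(z_1)\ge\sqrt5,\qquad U_{z_1}(N)\le F(N).
$$

In particular, $N_i\ge5I_i$ and $N_b\ge(z^2+1)J$.

Obtain $N^-$ by removing $J$ from $N_b$ and $I_i$ from each other $N_i$. The bound on $N_b$ implies $zs^-\le z_1s<\underline\delta$. On $[0,zs^-]$, the square of each argument of $Q$ in (B7) falls by at most $1$ and remains at least $4$. Hence $N^-\in\mathcal D_z$, and by (A1) each tail grows by a factor of at most $e^{5/8}$. The density grows by a factor of at most $e^{1/2}$. Therefore $U_z(N^-)\le e^{9/8}F(N)$, and

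$$
L_z(N^-)\le|N^\circ|-H+\frac{5000\,e^{9/8}}{15500}H<|N^\circ|\le L_z(N^\circ).
$$

This contradicts the optimality of $N^\circ$. ∎

## Appendix C. Proof of Theorems

### C.1. Proof of Theorem 1

Put $r_i=\gamma_i^{-2}$, so that $\rho_i=1/(1+r_i)$. By (B1), $d_i\phi(d_i)$ is proportional to $\sigma_i^2(1+r_i)/r_i^2$, with a common constant, and $r_i\ge\sigma_i/\sigma_b$. The latter bound gives $\sigma_i^2(1+r_i)/r_i^2\le\sigma_b^2+\sigma_b\sigma_i$. With $d=\min_jd_j$, we conclude that

$$
\frac{d_i\phi(d_i)}{d\,\phi(d)}\ge\frac{1+r_i}{2R^2r_i^2}.
$$

Suppose $dN_i/dT\le0$, and write $r=r_i$. By (1), $d_i^2\ge4+d^2+r(1+d^2)$. Since $x\phi(x)$ decreases for $x\ge1$,

$$
\frac{d_i\phi(d_i)}{d\,\phi(d)}\le\frac{(1+r)\sqrt{4+d^2}}d\,e^{-2-r(1+d^2)/2}.
$$

The maximum over $r$ of $r^2e^{-r(1+d^2)/2}$ is $16e^{-2}/(1+d^2)^2$. Combining the two bounds gives

$$
\frac{d(1+d^2)^2}{\sqrt{4+d^2}}\le32e^{-4}R^2<0.587R^2 .
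$$

The left side is increasing in $d$, is at least $d^4$, and exceeds $0.6$ at $d=0.64$. Thus $d^2<0.77R$, and $d<0.64$ when $R=1$. Both claims follow from $B^*(T)\ge Q(d)$ and $Q(0.64)>0.26$. ∎

### C.2. Proof of Theorem 2

Take any sequence of instances and budgets with $\log(1/F^*(T))/R\to\infty$. It suffices to prove $B^*(T)/F^*(T)\to1$. This also gives $T\ge T_R$ eventually, so that $F(N(T))\le B^*(T)$.

Choose $z$ with $Q(z)=7F^*(T)$. Then $z\to\infty$ and $R/z^2\to0$. Let $N$ minimize

$$
\widetilde U(N)=\int_{-z}^z\phi\Lambda\qquad\text{over the compact set }\{N\in\mathcal D_z:|N|\le T\}.
$$

Since $7Q(1)>1$, Lemma 2 shows that this set contains all sufficiently near-optimal allocations for Problem $\mathcal P$. The same lemma gives $\widetilde U(N)\le F^*(T)$.

**Step 1: a balance inequality.** Let bars denote means under the density proportional to $\phi(\tau)\phi(\zeta_i)$ on $[-z,z]$. Then $\bar\tau_i>0$ because $\tau_0>0$.

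Fix $c\in(0,1)$. Increase $\log N_b$ at rate $1$, and decrease each $\log N_i$ at rate $c\gamma_i\bar\tau_i/\bar\zeta_i$. By (A3), every $\zeta_i(z)$ increases and $\widetilde U$ strictly decreases. By optimality, the derivative of $|N|$ cannot be negative. Let $c\uparrow1$ and use $N_i/N_b\ge\gamma_i^2/R^2$ to obtain

$$
\sum_{i\in\mathcal K'}\gamma_i^3\,\bar\tau_i/\bar\zeta_i\le R^2. \tag{C1}
$$

Fix $M>2$ and let $\mathcal A=\{i:\omega_i\le M\}$. Implied constants below depend only on $M$.

**Step 2: designs in $\mathcal A$.** Write $h_i=\zeta_i(z)\ge1$. Lemma 6(a) gives $\bar\tau_i\ge z-M-1$ and $\bar\zeta_i\le(M+2)h_i$. Thus (C1) implies

$$
\sum_{i\in\mathcal A}\gamma_i^3/h_i=O(R^2/z). \tag{C2}
$$

By (A2), $\gamma_i(h_i+M)\ge z-M$. Combining this with (C2) gives $h_i^{-4}=O(R^2/z^4)\to0$, uniformly on $\mathcal A$. Hence eventually $\gamma_ih_i\ge2z/3$ for all $i\in\mathcal A$. It follows that

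$$
\Delta_i:=d_i^2-z^2=\frac{h_i^2+z(2\gamma_ih_i-z)}{1+\gamma_i^2}\ge\frac{h_iz}{2\gamma_i},\qquad\Delta_i^{-2}\le\frac{6\gamma_i^3}{h_iz^3}.
$$

By (A1), $Q(d_i)\le e^{-\Delta_i/2}Q(z)\le8\Delta_i^{-2}Q(z)$. Using (C2) again,

$$
\sum_{i\in\mathcal A}Q(d_i)=O(R^2/z^4)\,Q(z)=o(F^*(T)).
$$

**Step 3: the remaining designs.** For such a design, (A2) gives $g<z/M$. Since $a\ge\gamma z$, we have $\gamma/d\le g/z<1/M$.

Rotate the two normal variables in its comparison with the best design. The error event becomes $\{V\ge d\}$, and $g\tau=\gamma V+W$, where $V$ and $W$ are independent standard normal variables. Thus $u=\gamma(V-d)+W$.

The Mills bounds give $\mathbb E[V-d\mid V\ge d]\le1/d$. Conditionally on the error event, Markov's inequality therefore gives $\Pr(\tau>z)\le\Pr(u>M)\le2/M$. On the same event, $\tau<-z$ requires $W<-z$. So this design contributes at least $(1-2/M-Q(z))Q(d)$ to $\widetilde U(N)$.

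Steps 2 and 3 give

$$
B^*(T)\le B(N)\le\frac{F^*(T)}{1-2/M-Q(z)}+o(F^*(T)).
$$

Pass to the limit along the sequence, and then let $M\to\infty$. ∎

### C.3. Proof of Theorem 3

For $T\ge T_1$, Lemma 5 bounds the ratio by $1.01\times15500<10^5$. For $T<T_1$, it gives $F^*(T)\ge Q(1)/15500>10^{-5}$, which suffices because $F\le1$.

For the second claim, we use the inequality of Landau and Shepp (1970). If a convex set has standard Gaussian measure at least $\Phi(x)$, with $x>0$, then its dilate by $t\ge1$ has measure at least $\Phi(tx)$.

In standardized coordinates, correct selection is a convex polyhedron, and multiplying $N$ by $t^2$ dilates it by $t$. With $t^2=1+24/x^2$, (A1) gives

$$
F^*(t^2T)\le Q(tx)\le e^{-12}Q(x)<10^{-5}F^*(T).
$$

Now apply the first claim at budget $t^2T$. ∎

## Appendix D. Proof of Propositions

### D.1. Proof of Proposition 1

Let $K=k-2$ and $\sigma_b^2=K$, and let all other variances equal $1$. There are $K$ far designs with gap $1$ and one near design with squared gap $1/200$. Put $h=2K\log K$, and take the budgets $T'=4.04h+K$ and $T''=6.41h+K$.

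Give $xh$ samples to the best design and $K$ to the near design, and divide $mh$ equally among the far designs. Then

$$
B=K^{1-xm/(x+m)+o(1)}+K^{-x/200+o(1)}.
$$

The choice $(x,m)=(2.02,2.02)$ gives $B^*(T')\le K^{-0.01+o(1)}$. The choice $(5.125,1.285)$ gives $B^*(T'')\le K^{-0.025}$ for large $K$.

Suppose a schedule gives the far designs at most $1.8h$ samples in total at $T'$. Then $xm/(x+m)\le1.8\cdot2.24/4.04+o(1)<0.999$. By convexity, an unequal division among the far designs does not help. Thus $B(N(T'))\ge1$.

Otherwise the far designs still hold more than $1.8h$ samples at $T''$. Then $x\le4.61+o(1)$, and the near design alone gives $B(N(T''))\ge K^{-0.0231}$. In either case one of the ratios exceeds $k^{0.001}$ for large $k$. ∎

### D.2. Proof of Proposition 2

Take $\delta_1=\delta_2=1$, $\sigma_b=1$, $\sigma_1=\epsilon$ and $\sigma_2=\epsilon\varsigma$, with $0<\varsigma<1$. Consider budgets $T=\beta/\epsilon$.

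**The limiting problem.** Put $u_1=1/N_1$, $u_2=\varsigma^2/N_2$ and $W=\max(\sqrt{u_1}Z_1,\sqrt{u_2}Z_2)$, where $Z_1,Z_2$ are independent standard normal variables. Then $F=\mathbb E\,Q(\sqrt{N_b}(1-\epsilon W))$. As $\epsilon\to0$,

$$
\frac F{Q(\sqrt T)}\to\Psi_\beta(N_1,N_2)=e^{(N_1+N_2)/2}G(u_1,u_2),\qquad G=\mathbb Ee^{\beta W},
$$

locally uniformly on $(0,\infty)^2$. Dominated convergence applies because log-concavity gives $Q(x-h)\le Q(x)e^{(x+1/x)h}$ for $x>0$ and $h\ge0$.

The ratio $F/Q(\sqrt T)$ is at least $\frac12e^{(N_1+N_2)/2}$. It also diverges if $N_1$ or $N_2$ tends to zero, since then $\liminf\Pr(W>w)\ge\frac12$ for every $w$. Hence, for allocations with $F/F^*\to1$, the pairs $(N_1,N_2)$ stay in a compact set and accumulate only at minimizers of $\Psi_\beta$.

**The minimizers are not nested.** A minimizer satisfies $N_2^2/\varsigma^2=2\partial_2G/G$. The function $\psi(x)=\mathbb Ee^{\beta\max(\sqrt{u_1}Z_1,x)}$ is strictly convex, with $\psi'(x)=\beta e^{\beta x}\Phi(x/\sqrt{u_1})$. Moreover, $2\partial_2G=\mathbb E\psi''(\sqrt{u_2}Z_2)$.

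Let $\varsigma\to0$. The function $G$ is strictly increasing in $u_2$ and diverges with either argument. Comparison with $N_2=\varsigma$ therefore shows that minimizers have $u_2\to0$, and that the limit points of $N_1$ minimize $e^{N_1/2}G(1/N_1,0)$. Along convergent subsequences,

$$
\frac{N_2^2}{\varsigma^2}\to\frac{\beta^2/2+\beta\phi(0)\sqrt{N_1}}{G(1/N_1,0)}. \tag{D1}
$$

Since $e^{\beta^2/(2N_1)}\le G(1/N_1,0)\le2e^{\beta^2/(2N_1)}$, the limit points satisfy $N_1+\beta^2/N_1\le2\beta+2\log2$.

For $\beta=1$, the limit (D1) is thus bounded below by a positive constant. For large $\beta$ we have $N_1\le3\beta$, and (D1) is $O(\beta^2e^{-\beta/6})$. We can therefore fix $\beta>1$, and then $\varsigma$, so that every minimizer of $\Psi_\beta$ has a smaller $N_2$ than every minimizer of $\Psi_1$.

**Conclusion.** Suppose that, along some sequence $\epsilon\to0$, schedules had $F/F^*\to1$ at both $1/\epsilon$ and $\beta/\epsilon$. Their limit points would be nested minimizers, which is impossible. The larger of the two ratios is thus bounded away from one. Finally, $R=1/(\epsilon\varsigma)$ and $\log(1/F^*(T))\sim T/2$.

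For $B$, the same proof applies with $G=e^{\beta^2u_1/2}+e^{\beta^2u_2/2}$. The numerator in (D1) becomes $\beta^2$. ∎

### D.3. Proof of Proposition 3

Let all variances equal $1$. Let one gap equal $1$ and the other $k-2$ gaps equal $k$. Put $\Gamma=\max_{|w|=1}\min_id_i^2(w)\le\frac14$, and let $w^*$ attain this maximum.

Each $d_i^2$ is concave and homogeneous of degree one, hence superadditive. Add $1/k$ to every coordinate of $(T-1)w^*$. By (A1),

$$
F^*(T)\le\big(1+(k-2)e^{-k/4}\big)\,Q\big(\sqrt{\Gamma(T-1)}\big)\le\big(2e^{1/8}+o(1)\big)\,Q\big(\sqrt{\Gamma T}\big).
$$

If $\min_id_i^2(w)<\Gamma$, then $F(Tw)/F^*(T)\to\infty$. Otherwise all the $d_i^2(w)$ equal $\Gamma$, because any slack could be transferred to the best design.

In that case, two comparisons have a fixed correlation $\varrho<1$. They both fail with probability at most $Q(\sqrt{2\Gamma T/(1+\varrho)})=o(Q(\sqrt{\Gamma T}))$. Hence $F(Tw)\sim(k-1)Q(\sqrt{\Gamma T})$, and the claim follows from $2e^{1/8}<3$. ∎
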